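# Square-root witness sets for recommendation in arbitrary populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee-based recommender learns the tastes of a population from a sample of users, each of whom ranks a few witness products. We determine how few suffice to serve every class holding a $1/\theta$ fraction of the users, when nothing is assumed about the other users. For large $\theta$ the answer is within one of $\lfloor\sqrt\theta\rfloor+1$, however large the catalogue.

We also show that with $w\ge20\sqrt\theta$ witnesses per member, the committee grows as $2^{\Theta(\theta/w)}$ up to polynomial factors. Finally, $O(\sqrt\theta)$ witnesses suffice to summarize any population by $4\theta$ rankings. These approximate each user within a constant times the radius of her nearest $1/\theta$ fraction of users.

## 1 Introduction & related work

A recommendation system succeeds when its list contains one of the products that the user likes best. Collaborative filtering obtains the necessary information from other users, for instance from a random sample called the committee. In early committee-based recommenders [1, 2], the members evaluate all $n$ products.

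Hémon, Largillier and Peyronnet [3] set out to use much less. They work with rankings, require no gap between the $\theta$ classes of users, and give up on classes that are too small. Their central question is how large the committee and the set of witness products must be. They prove that $2(\theta-1)$ witnesses tell $\theta$ rankings apart, and propose using $\lceil\sqrt\theta\rceil$ random ones. Two difficulties remain. The members must still name their favorites among all products. Also, the calculation behind $\sqrt\theta$ treats the classes as independent uniform rankings.

We answer the question for a committee that only ranks witnesses, which may differ between members. The population is arbitrary, and a class is *large* if it holds a $1/\theta$ fraction of it.

- **Witnesses (Theorem 1).** For large $\theta$, $\lfloor\sqrt\theta\rfloor+2$ products per member yield a list, of length independent of $n$, containing the favorite of every large class. With $\lfloor\sqrt\theta\rfloor-1$, no committee of any size guarantees essentially more than a blind guess.
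- **Committee (Theorem 2).** With $w\ge20\sqrt\theta$ products per member, a list of length $2\theta$ suffices. Up to polynomial factors, the optimal committee size is $2^{\Theta(\theta/w)}$.
- **Whole rankings (Theorem 3).** With $O(\sqrt\theta)$ products per member, we find $4\theta$ rankings that include every large class and approximate every user with constant stretch.

When the whole population has only $\theta$ rankings, Mao and Wu [4] show that sets of $2\lfloor\log_2\theta\rfloor+2$ products identify it. Our Proposition 3 shows that one percent of other users raises the requirement to $\Omega(\sqrt\theta)$. Arbitrary other users are allowed in [5, 6], and [7] studies comparisons in that setting. These algorithms give each user her own preferences, with a number of probes that grows with $n$ and at least linearly with $\theta$. Our notion of stretch comes from [6]. Meister and Valiant [8] need only $O(\log\theta)$ ratings per user, but may err on a small constant fraction of the products, which can include the favorite.

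Our model is close to that of Halpern, Hossain and Tucker-Foltz [9], who prove that a plurality winner cannot be found from rankings of fewer than $n$ products. Haghtalab et al. [10] show that rankings of $k$ candidates cannot verify proportionality for $k$ seats. Chierichetti et al. [11] show that sets of size $\Theta(\sqrt n)$ are necessary and sufficient to approximate the distribution of favorites on all subsets. For our task, the only bound independent of $n$ that we know of is $\theta+1$, from the argument behind the single transferable vote: among $\theta+1$ products, discard the one least often ranked first.

Several tools are borrowed. The square-root saving from Chebyshev polynomials goes back to [12, 13] and also underlies [11]. Trading degree against coefficient size appears in [14], polynomial scores for partial rankings in [15], and lower bounds by moment matching in, for example, [16]. Lemma 3 is a polynomial version of the robust quantum search of [17], combined with a noisy OR test in the spirit of [18]. Lemma 6 is related to quantum oracle identification [19] and selects balls as in [20]. All our algorithms are classical.

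Section 2 defines the model and our scores. Section 3 bounds the witness sets and the committee. Section 4 gives the recommenders. Three technical proofs are in the appendix.

## 2 Framework and principle of the method

### 2.1 The framework: users, products and surveys

A user is a ranking of the products $[n]$, and $i\succ j$ means that she prefers $i$ to $j$. A *population* is any probability distribution $\mu$ on rankings. We write $\mu(P)$ for the expectation of a function $P$. Throughout, $\theta\ge2$ is an integer and $\delta\le1/2$ is a failure probability.

**Definition 1.** *The class of a ranking $\pi$ is* large *if $\mu(\pi)\ge1/\theta$. A list of products* serves *$\pi$ if it contains one of the first $r$ products of $\pi$.*

This is the good recommendation of [3], except that the list length $L$ may differ from $r$. Our upper bounds hold even for $r=1$, and our lower bounds hold for every $r$.

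**Definition 2.** *A $(w,m)$-survey draws a committee of $m\ge1$ independent members from $\mu$ and shows at most $w$ products to each. A member reveals her order on all the products shown to her. The survey may be randomized and adaptive, and may return to earlier members.*

### 2.2 Principle of the method

We give each candidate a nonnegative score that is high on the users whom it suits. For every single user, the average score of the candidates is small. Some candidate then has a mean score too low to suit a large class, and can be discarded. The scores are measured as follows.

**Definition 3.** *A function $P$ on rankings is a $(v,B)$-statistic if a randomized interview, showing at most $v$ products, returns a number in $[-B,B]$ with expectation $P(\sigma)$ for every user $\sigma$. It is a $v$-test if the number is always $0$ or $1$.*

An interview may return negative numbers even when $P\ge0$. We use three rules.

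- The product of a $(v,B)$-statistic and a $(v',B')$-statistic is a $(v+v',BB')$-statistic. Run both interviews on the same member with independent coins.
- A combination $\sum c_iP_i$ of $(v,B_i)$-statistics is a $(v,\sum|c_i|B_i)$-statistic. Choose a term with probability proportional to $|c_i|B_i$ and rescale.
- By Hoeffding's inequality, $O(B^2\xi^{-2}\log(1/\delta))$ fresh members estimate $\mu(P)$ within $\xi$ with probability $1-\delta$.

We always analyze an ideal run, in which any estimate outside its tolerance is replaced by the true value. A union bound shows that the real run coincides with it with the stated probability.

Let $T_k$ be the Chebyshev polynomial. The Fejér polynomial of degree $k-1$ is
$$p_k(t)=\frac{1-T_k(1-2t)}{2k^2t},\qquad\text{so that}\qquad p_k(\sin^2\varphi)=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^2 .$$

**Lemma 1.** *On $[0,1]$ we have $0\le p_k\le1$, $\;tp_k(t)\le k^{-2}$ and $p_k(t)\ge1-(k^2-1)t/3$. The absolute values of the coefficients of $p_k$ sum to at most $6^k$.*

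The proof is in the appendix. Longer interviews allow smaller coefficients.

**Lemma 2.** *Let $v$ be a positive integer with $\sqrt{2H}\le v\le H$. There is a polynomial $q$ satisfying, on $[0,1]$,*
$$0\le q\le1,\qquad tq(t)\le1/H,\qquad q(t)\ge1-3Ht,$$
*such that $q(P)$ is a $(2v,6^{3H/v})$-statistic for every 2-test $P$.*

*Proof.* Set $k=\lceil2H/v\rceil\le\min(v,3H/v)$ and $b=\lfloor v/k\rfloor$. Then $v/2\le bk\le v$, so $H\le bk^2\le3H$. Let $u=1-(1-t)^b$ and $q(t)=(1-u)p_k(u)$.

Since $bt(1-u)\le u$, we get $btq(t)\le up_k(u)\le k^{-2}$. Also $q(t)\ge p_k(u)-u\ge1-k^2u\ge1-bk^2t$. Finally, $u(P)$ and $1-u(P)$ are $2b$-tests, so Lemma 1 and the rules above give the last claim. ∎

For users who only resemble each other we need a noise-tolerant version, also proved in the appendix.

**Lemma 3.** *There is a constant $C_0$ with the following property. Let $(y_j)_{j\in A}$ be a finite family of 2-tests, $H\ge2$ and $v\ge C_0\sqrt H$. There is a $(v,2^{C_0(H/v+\log^2H)})$-statistic $Q$, with values in $[0,1]$, such that for every user $\sigma$:*

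1. *$Q(\sigma)\ge1/2$ if $y_j(\sigma)\le1/56$ for all $j$;*
2. *$Q(\sigma)\le(Ht)^{-2}$, where $t$ is the fraction of indices $j$ with $y_j(\sigma)\ge1/2$.*

## 3 Recommendation from witness rankings alone

### 3.1 Size of the witness sets

We first show that $\lfloor\sqrt\theta\rfloor+2$ witnesses can always rule out a candidate. Put $k=\lfloor\sqrt\theta\rfloor+1$, $w=k+1$ and $\xi=\theta^{-3}$. For a set $A$ of products, let $\mathcal T(A)$ consist of:

- the indicators of conjunctions of at most $\lfloor w/2\rfloor$ comparisons within $A$;
- the functions $\mathbf 1[i\succ a]\,p_k(t_{a,J})$ for $J\subseteq A$ and $i,a\in J$, where $t_{a,J}$ is the fraction of $J$ ranked strictly above $a$.

These are nonnegative $(w,6^k)$-statistics. For the second kind, show $i$, $a$ and $k-1$ independent uniform elements of $J$.

**Proposition 1.** *Let $\theta$ be large enough and $|A|>(2\theta)^9$. For each $i\in A$, let $\pi_i$ be a ranking of $A$ that starts with $i$. For every population $\mu$, some $i\in A$ and $P\in\mathcal T(A)$ satisfy $\mu(P)<P(\pi_i)/\theta-2\xi$.*

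*Proof.* Suppose that
$$\mu(P)\ge P(\pi_i)/\theta-2\xi\quad\text{for all } i \text{ and } P.\tag{1}$$
A comparison *splits* $J\subseteq A$ if each of its outcomes occurs in at least $\xi|J|$ of the rankings $\pi_i$, $i\in J$.

*Step 1: every $J$ with $|J|\ge2$ is split by some comparison.* Suppose that $J$ is not. Two of its rankings disagree somewhere, so $\xi|J|>1$. Every minority has a share below $\xi<1/3$, so the majority relation has no 3-cycle and is a linear order.

Let $a$ be the first element of $J$ in this order, $t=t_{a,J}$ and $P_i=\mathbf 1[i\succ a]\,p_k(t)$. The average of $t(\pi_i)$ over $i\in J$ is at most $\xi$, and $P_i(\pi_i)=p_k(t(\pi_i))$ unless $i=a$. By Lemma 1,
$$\frac1{|J|}\sum_{i\in J}P_i(\pi_i)\ge1-\frac{k^2-1}3\,\xi-\xi\ge1-\theta\xi .$$
On the other hand, for every user,
$$\frac1{|J|}\sum_{i\in J}P_i=t\,p_k(t)\le\frac1{k^2}\le\frac1{\theta+1}.$$
With (1) this gives $1/(\theta+1)\ge1/\theta-3\theta^{-3}$, which is false for $\theta\ge4$.

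*Step 2: counting leaves.* Split $A$ recursively, stopping at singletons or at depth $\lfloor w/2\rfloor$. The leaves correspond to disjoint conjunctions, each satisfied by some $\pi_i$. By (1) each has probability at least $1/(2\theta)$, so there are at most $2\theta$ leaves.

Now descend the tree at random. If the smaller child holds a fraction $\alpha\in[\xi,1/2]$ of its parent, go to it with probability $\max(\alpha,\xi^{1/9})$. Otherwise go to the other child. For $\theta\ge8$, each edge has probability at most $1-\theta^{-1/3}$, and also at most the ninth root of the child's share of its parent.

A singleton is therefore reached with probability at most $|A|^{-1/9}$. A leaf of depth $\lfloor w/2\rfloor\ge\sqrt\theta/2$ is reached with probability at most $\exp(-\theta^{1/6}/2)$. Both are below $1/(2\theta)$ for large $\theta$. So there are more than $2\theta$ leaves, a contradiction. ∎

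For the converse we hide large classes among the other users. Cut the products into consecutive groups of $r$. Given a bit $x_i$ for each group, let $\sigma_x$ rank the groups with bit 1 first and then all other products, each part in the natural order. The order of any $w$ products is determined by the bits of their groups. If $e_i$ is the $i$-th unit vector, a list serves $\sigma_{e_i}$ exactly when it meets group $i$.

We use $M=\lfloor n/(rh)\rfloor$ blocks of $h$ bits each, and a parameter $\eta\in[0,1]$. Define three laws on a block:

- $U_t$ has independent bits of mean $t$;
- $V_t=(1-\eta)U_t+\eta U_{(1+\eta)t}$;
- $S_t$ draws from $U_t$ and then sets one uniformly chosen bit to 1.

Let $S_t^b$ draw block $b$ from $S_t$ and the other blocks from $V_t$, independently. Given nodes $0<t_1<\dots<t_K\le1/(1+\eta)$, put $\ell_j=\prod_{i\ne j}t_i/(t_i-t_j)$ and $\ell_j^+=\max(\ell_j,0)$. The sign of $\ell_j$ is $(-1)^{j-1}$. Lagrange's formula gives $f(0)=\sum_j\ell_jf(t_j)$ whenever $\deg f<K$.

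Consider $f(t)=S_t^b(g)$, where $g$ is a decision tree of depth at most $w$ with values in $[0,1]$. Condition on the forced position and on the mixture component of each block. The bits are then independent, with means $1$, $t$ or $(1+\eta)t$. Summing over the leaves shows that $f$ is a polynomial with
$$\deg f\le w,\qquad |f(z)|\le(1+4|z|)^w\quad(z\in\mathbb C).\tag{2}$$
Let $\Delta$ be the supremum of $|f(0)-\sum_j\ell_jf(t_j)|$ over $g$ and $b$. In particular, $\Delta=0$ if $w<K$.

**Lemma 4.** *Suppose that $S_{t_j}\le\gamma_jV_{t_j}$ pointwise for each $j$, and that $0<\beta\le1$ satisfies $\beta\sum_j\ell_j^+\gamma_j\le1$. For every $(w,m)$-survey that outputs at most $L$ products, there is a population with $h$ classes of weight at least $\beta/h$ of which the expected fraction served is at most $L/(hM)+m\Delta$.*

*Proof.* Let $\mu_0$ be $\beta\sum_j\ell_j^+\gamma_jV_{t_j}^{\otimes M}$, with any remaining mass placed on the zero string. For each block $b$, set
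$$\mu_b=\mu_0+\beta\Big(S_0^b-\sum_j\ell_jS_{t_j}^b\Big).$$
Its total mass is 1 because $\sum_j\ell_j=1$, and the hypothesis gives $\mu_b\ge\beta S_0^b$. So $\mu_b$ is a population in which each $\sigma_{e_i}$, for $i$ in block $b$, has weight at least $\beta/h$.

A list meets at most $L$ groups. Hence, under $\mu_0$, some block $b$ has an expected served fraction of at most $L/(hM)$. Change the law of the members from $\mu_0$ to $\mu_b$ one at a time. With the coins and the other members fixed, the served fraction is a decision tree of depth at most $w$ in the bits of the remaining member. Each change therefore adds at most $\beta\Delta\le\Delta$. ∎

**Proposition 2.** *Let $w\le\lfloor\sqrt\theta\rfloor-1$. For every $m$ and every $(w,m)$-survey that outputs at most $L$ products, some population has a large class that is served with probability at most $L/\lfloor n/r\rfloor$.*

*Proof.* Take $h=1$, $\eta=0$, $K=w+1$, $t_j=\sin^2(j\pi/2K)$ and $\gamma_j=1/t_j$. Then $\Delta=0$. The value $p_K(t_j)$ is $1/(K^2t_j)$ for odd $j$ and $0$ for even $j$. Lagrange's formula gives
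$$1=p_K(0)=K^{-2}\sum_j\ell_j^+\gamma_j .$$
So Lemma 4 applies with $\beta=K^{-2}\ge1/\theta$. ∎

### 3.2 Size of the committee

We now hide almost the whole population, and keep it hidden above the threshold unless the committee is huge. This uses the second component of $V_t$, through the following lemma (proof in the appendix).

**Lemma 5.** *If $0<t\le\eta\le1/10$ and $ht\ge\eta^{-3}$, then $S_t\le(1+7\eta)V_t$.*

**Proposition 3.** *For every $\varepsilon\in(0,1/2]$ there is $c>0$ with the following property. Let $n\ge r\theta$. For every $(w,m)$-survey that outputs at most $L$ products, some population has $\lfloor(1-\varepsilon)\theta\rfloor$ large classes of which the expected fraction served is at most*
$$2Lr/n+m\,2^{1-c\theta/w}.$$
*If $w\le c\sqrt\theta$, the second term can be omitted.*

*Proof.* Set $h=\lfloor(1-\varepsilon)\theta\rfloor\ge\theta/3$, $\eta=\varepsilon/13$ and $c=\eta^5/3$. Note that $hM\ge n/(2r)$. Suppose that an integer $k\ge1$ and a real $a$ satisfy
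$$a\le\eta,\qquad k^2\le\eta^4ha.\tag{3}$$
Take as nodes the $k+1$ extremal points of $T_k$, transported to the interval $[\eta a/k^2,a]$. By (3), Lemma 5 applies at each node.

Both the $\ell_j$ and the values of the transported $T_k$ alternate in sign. Lagrange's formula therefore gives
$$\sum_j|\ell_j|=T_k\Big(\frac{1+\eta/k^2}{1-\eta/k^2}\Big)=\cosh\Big(2k\operatorname{artanh}\frac{\sqrt\eta}k\Big)\le\exp\frac{2\eta}{(1-\eta)^2}\le1+3\eta .$$
Since $(1+3\eta)(1+7\eta)\le1+\varepsilon$, Lemma 4 applies with $\beta=1-\varepsilon$, and $\beta/h\ge1/\theta$. It remains to choose $k$ and $a$ and to bound $\Delta$.

If $w^2\le\eta^5h$, take $k=w$ and $a=\eta$. Then (3) holds and $\Delta=0$. This covers $w\le c\sqrt\theta$.

Otherwise take $k=\lfloor\eta^5h/w\rfloor<w$ and $a=\eta k/w$. If $k=0$, the claimed bound exceeds 1. If $k\ge1$, then (3) holds. By (2), $|f|\le e^k$ on the circle of radius $k/(4w)\ge6a$. By Cauchy's estimates, $f$ differs on $[0,a]$ from its Taylor polynomial of degree $k$ by at most
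$$e^k\sum_{i>k}6^{-i}\le2^{-k}/5 .$$
The two agree at 0, and Lagrange's formula is exact for the Taylor polynomial. Hence $\Delta\le2^{-k}\le2^{1-c\theta/w}$. ∎

## 4 Recommenders

The first recommender comes with two rules for discarding a product from a set $A$ of size $L+1$. One economizes on witnesses and the other on list length.

**Rule 1** (for $w=\lfloor\sqrt\theta\rfloor+2$ and $L=(2\theta)^9$)
- Estimate $\mu(P)$ within $\xi=\theta^{-3}$ for every $P\in\mathcal T(A)$.
- Call a ranking $\pi$ of $A$ *plausible* if each estimate is at least $P(\pi)/\theta-\xi$.
- Discard a product that is first in no plausible ranking.

**Rule 2** (for $w\ge20\sqrt\theta$ and $L=2\theta$)
- Take $q$ from Lemma 2 with $H=8\theta$ and $v=\min(\lfloor w/4\rfloor,H)$.
- Let $t_i$ be the fraction of $A$ ranked strictly above $i$. Estimate each score $\mu(q(t_i)^2)$ within $1/(10\theta)$.
- Discard a product with the lowest estimate.

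**Algorithm 1**

Input: $n$, $\theta$ and one of the two rules.

Output: a list of at most $L$ products.

Behavior:
1. Starting from $A=\emptyset$, insert the products one at a time.
2. Apply the rule whenever $|A|=L+1$.
3. Return the final set $A$.

**Theorem 1.** *Let $\theta$ be large enough.*

*(a) With $w=\lfloor\sqrt\theta\rfloor+2$ and $m=n\,2^{O(\sqrt\theta\log\theta)}\log(n/\delta)$, Algorithm 1 with Rule 1 returns at most $(2\theta)^9$ products. With probability $1-\delta$ they include the favorite of every large class.*

*(b) With $w\le\lfloor\sqrt\theta\rfloor-1$, a survey that serves each large class of every population with probability $1/2$ needs lists of length at least $\lfloor n/r\rfloor/2$, whatever $m$ is.*

*Proof.* Part (b) follows from Proposition 2.

For (a), a plausible ranking $\pi$ satisfies $\mu(P)\ge P(\pi)/\theta-2\xi$ for all $P\in\mathcal T(A)$. By Proposition 1, there is always a product to discard. Since each $P$ is nonnegative, the restriction of a large class to $A$ is plausible. Its favorite is therefore never discarded.

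The interviews for $\mathcal T(A)$ are nonadaptive. To obtain all the estimates, it suffices to estimate within $\xi/(6^kw!)$ the probability of each of the at most $(L+1)^w$ orders on $w$ elements of $A$. This takes $2^{O(\sqrt\theta\log\theta)}\log(n/\delta)$ members for each of at most $n$ discards. ∎

The next theorem also serves users who agree only on their set of favorites, that is, the $r$-equivalence classes of [3], for all $r$ at once.

**Theorem 2.** *(a) With $w\ge20\sqrt\theta$ and $m=2^{O(\theta/w)}\cdot O(n\theta^3\log(n/\delta))$, Algorithm 1 with Rule 2 returns at most $2\theta$ products. With probability $1-\delta$ they meet every nonempty set $F$ that a $1/\theta$ fraction of the users ranks above all other products.*

*(b) Let $n\ge r\theta$ and $L\le n/(8r)$. A survey that serves each large class of every population with probability $1/2$ needs*
$$m\ge\max\big(2^{c\theta/w-3},\ n/(8rw)\big),$$
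*where $c>0$ is an absolute constant.*

Thus, for fixed $r$ and $\delta$, large $\theta$, $n\ge\theta^2$ and $20\sqrt\theta\le w\le\theta$, the smallest committee has $\log m=\Theta(\theta/w+\log n)$.

*Proof.* (a) For every user, the values $t_i$ are $0,1/|A|,2/|A|,\dots$ in some order. The average score is therefore at most
$$\frac1{|A|}+\int_0^\infty\min\big(1,(Ht)^{-2}\big)\,dt=\frac1{|A|}+\frac2H\le\frac3{4\theta}.$$
So a discarded product has score at most $3/(4\theta)+1/(5\theta)<1/\theta$.

Suppose that all of $F$ is discarded, and let $i$ be the last to go. At that moment $A\cap F=\{i\}$, so $t_i=0$ for a $1/\theta$ fraction of the users. The score of $i$ is then at least $1/\theta$, a contradiction. The bound on $m$ follows because there are $O(n\theta)$ estimates, each of a $(w,6^{6H/v})$-statistic.

(b) Proposition 3 with $\varepsilon=1/2$ gives $1/2\le1/4+m2^{1-c\theta/w}$, which is the first bound. For the second, run the survey on the population consisting of $\sigma_0$ alone. It shows or lists at most $mw+L$ groups. For any other group $i$, the run on the population $\sigma_{e_i}$ with the same coins is identical, and fails. Averaging over $i$ gives $mw+L\ge\lfloor n/r\rfloor/2\ge n/(4r)$. ∎

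We now drop the requirement that any two users agree. Identify a ranking with its string of $N=\binom n2$ comparisons, so that the Hamming distance $d$ is the Kendall distance. Balls may be centered at any string in $\{0,1\}^N$. A ball is *heavy* if its probability is at least $1/\theta$. Let $\rho(y)$ be the least radius of a heavy ball centered at $y$.

We need one procedure to shorten a list of centers and one to improve a center. Both assume $w\ge C\sqrt\theta$ for a large constant $C$.

**Lemma 6 (pruning).** *Given $s$ balls, $O(s\theta)$ estimates suffice to select at most $4\theta$ of their centers so that every heavy $\mathrm{Ball}(c,R)$ among them has a selected center within $56R$ of $c$.*

*Proof.* Scan the balls by increasing radius. Select $\mathrm{Ball}(c,R)$ if $c$ is farther than $56R$ from all centers already selected. If at most $4\theta$ balls are selected, stop. Otherwise we delete a ball that is not heavy and start again.

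To find one, take a set $A$ of $4\theta+1$ selected balls. They satisfy $d(c_i,c_j)>56\max(R_i,R_j)$ for $i\ne j$. Among the coordinates where $c_i$ and $c_j$ differ, let $y_{ij}(x)$ be the fraction on which the user $x$ agrees with $c_j$. Set $y_{ii}=0$. These are 2-tests. Let $Q_i$ be given by Lemma 3 for $(y_{ij})_{j\in A}$, with $H=32\theta$ and $v=w$.

On $\mathrm{Ball}(c_i,R_i)$ every $y_{ij}$ is at most $1/56$. If this ball is heavy, then $\mu(Q_i)\ge1/(2\theta)$.

Now fix any user, and let $t_i$ be the fraction of $j\in A$ with $y_{ij}\ge1/2$. Since $y_{ij}+y_{ji}=1$ for $i\neq j$, any $k$ indices include one with $t_i\ge(k-1)/(2|A|)$. The $k$-th smallest $t_i$ is thus at least this large, and
$$\frac1{|A|}\sum_iQ_i\le\frac1{|A|}+\int_0^\infty\min\big(1,(Hu/2)^{-2}\big)\,du=\frac1{|A|}+\frac4H\le\frac3{8\theta}.$$
Estimate each $\mu(Q_i)$ within $1/(20\theta)$. The ball with the lowest estimate has $\mu(Q_i)<1/(2\theta)$, so it is not heavy. ∎

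**Lemma 7 (refining).** *Given a string $c$ and $D>0$, put $R=2625D$. With $N\theta^{O(\log\theta)}\log(1/\delta)$ estimates one can output $\theta^{O(\log\theta)}\log(1/\delta)$ strings such that the following holds. For each fixed heavy ball $\Omega=\mathrm{Ball}(y,D)\subseteq\mathrm{Ball}(c,R)$, with probability $1-\delta$ some output is within $22D$ of $y$.*

*Proof. Step 1: locating the errors.* Take $q$ from Lemma 2 with $H=16\theta$ and $v=\min(\lfloor w/2\rfloor-1,H)$. Start with $I=[N]$, and repeat the following while $|I|>6HR$. Let $t(x)$ be the fraction of $I$ on which $x$ differs from $c$. For $j\in I$, estimate the mean of $P_j=\mathbf 1[x_j\ne c_j]\,q(t)$ within $1/H$. Keep $j$ if the estimate is at least $3/H$.

The average of the $P_j$ is $tq(t)\le1/H$, and each kept coordinate has $\mu(P_j)\ge2/H$. So $I$ at least halves each time, and at most $2N$ estimates are made.

On $\Omega$ we have $q(t)\ge1-3HR/|I|\ge1/2$. If $y_j\ne c_j$ and at least half the mass of $\Omega$ agrees with $y$ at $j$, then $\mu(P_j)\ge1/(4\theta)=4/H$, so $j$ is always kept. There are at most $2D$ coordinates at which more than half the mass of $\Omega$ disagrees with $y$. At the end, therefore, $c$ and $y$ differ in at most $2D$ coordinates outside $I$. If $I$ is empty, output $c$.

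*Step 2: correcting them.* Let $s=\lceil\log_{3/2}\theta\rceil$ and $\zeta=0.9^s/(10\theta)$. A *run* starts with the empty conjunction $E$ and performs $s+1$ rounds:

- For each $j\in I$, estimate $\mu(E,x_j=0)$ and $\mu(E,x_j=1)$ within $\zeta$.
- Output the string $z$ that takes the bit with the larger estimate on $I$ and equals $c$ elsewhere.
- Add to $E$ a condition $x_j=b$, with $j\in I$ and $b\in\{0,1\}$ uniform.

These are $2(s+1)$-tests. Let $X=\{j\in I:z_j\ne y_j\}$. The round *succeeds* if $|X|\le20D$, in which case $d(z,y)\le22D$.

Otherwise, call the round *lucky* if the added condition is $x_j=y_j$ for some $j\in X$ and removes at most a tenth of the mass of $\Omega\cap E$. The fraction removed averages at most $D/|X|<1/20$ over $j\in X$, so at least $10D$ coordinates qualify. The round is thus lucky with probability at least $5D/|I|\ge5D/(6HR)$.

If all earlier rounds were lucky, then $\mu(E)\ge0.9^s/\theta=10\zeta$. For $j\in X$ this gives
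$$\mu(E,x_j=y_j)\le\mu(E)/2+\zeta\le0.6\,\mu(E).$$
A lucky round then multiplies $\mu(\Omega\mid E)$ by at least $3/2$. This quantity starts at $1/\theta$ or more, so the $s+1$ rounds cannot all be lucky.

Hence a run contains a success with probability at least $(5D/6HR)^{s+1}=\theta^{-O(\log\theta)}$. Perform $\theta^{O(\log\theta)}\log(1/\delta)$ independent runs. ∎

**Algorithm 2**

Input: $n$, $\theta$ and $w\ge C\sqrt\theta$.

Output: at most $4\theta$ rankings.

Behavior:
1. For $D=2^{\lceil\log_2N\rceil}$, let $\Lambda_D$ consist of one arbitrary string.
2. Halve $D$ repeatedly, down to $2^{-17}$. Each time, refine every $c\in\Lambda_{2D}$ with parameter $D$. Prune the balls of radius $23D$ around the outputs, and call the result $\Lambda_D$.
3. Prune the family of all $\mathrm{Ball}(c,1313D)$, over all $D$ and $c\in\Lambda_D$.
4. Turn each selected string into a ranking by sorting the products by their number of lost comparisons.

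**Theorem 3.** *Let $\mu$ be any population and $w\ge C\sqrt\theta$. Algorithm 2 uses*
$$m=n^2\,2^{O(\theta/w+\log^2\theta)}\log^3(n/\delta)$$
*members and time polynomial in $m$ and $w$. With probability $1-\delta$, every ranking $\pi$ is within Kendall distance $2^{20}\rho(\pi)$ of an output. In particular, the output contains every large class exactly.*

*Proof.* We show by induction that every string $y$ with $\rho(y)\le D$ is within $1312D$ of $\Lambda_D$. This is clear at the first scale.

At a later scale, fix a maximal family of disjoint heavy balls of radius $D$. It has at most $\theta$ members, and every string with $\rho\le D$ is within $2D$ of one of their centers. Let $y$ be such a center. By induction, $\mathrm{Ball}(y,D)\subseteq\mathrm{Ball}(c,2625D)$ for some $c\in\Lambda_{2D}$.

Lemma 7 gives an output $z$ within $22D$ of $y$. Then $\mathrm{Ball}(z,23D)$ is heavy, so Lemma 6 leaves a center within $1288D$ of $z$. The three distances sum to $1312D$. In total, Lemma 7 must succeed for only $O(\theta\log n)$ balls, so a union bound applies.

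Now let $\rho(\pi)\le D$, and take $c\in\Lambda_D$ within $1312D$ of $\pi$. Then $\mathrm{Ball}(c,1313D)$ is heavy. Step 3 selects a string $z$ with
$$d(z,\pi)\le(1312+56\cdot1313)D<2^{17}D.$$
If $\rho(\pi)\ge1$, choose $D<2\rho(\pi)$. If $\rho(\pi)=0$, choose $D=2^{-17}$, which forces $z=\pi$. In both cases $d(z,\pi)\le2^{18}\rho(\pi)$.

Step 4 is the rounding of [21]. The vectors of loss counts of $z$ and $\pi$ are within $\ell_1$ distance $2d(z,\pi)$. Sorting gives a ranking $\sigma$ whose vector is closest to that of $z$, hence within $4d(z,\pi)$ of that of $\pi$. The Kendall distance of two rankings is at most the $\ell_1$ distance of their position vectors [22]. So $d(\sigma,\pi)\le4d(z,\pi)$.

Finally, there are $N\theta^{O(\log\theta)}\log^2(n/\delta)$ estimates. Each has tolerance $\theta^{-O(1)}$ and concerns a $(w,2^{O(\theta/w+\log^2\theta)})$-statistic. ∎

The favorites of the output rankings serve all large classes. By Theorems 1(b) and 2(b), neither $\sqrt\theta$ nor the term $\theta/w$ can be improved beyond constants. Without step 4, the same proof applies to like/dislike vectors, with $N=n$.

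**Corollary 1.** *After a successful run of Algorithm 2, one common set of fewer than $8\theta$ witnesses reveals the whole ranking of any newcomer from a large class.*

*Proof.* By Lemma 1 of [3], any $K$ distinct rankings have distinct restrictions to some set of at most $2(K-1)$ products. Apply this to the output. ∎

The square root cannot extend to this last step. In the uniform population on $\sigma_{e_1},\dots,\sigma_{e_\theta}$, a newcomer who ranks $s$ products and receives $L$ is served with probability at most $(s+L)/\theta$, by the argument of Theorem 2(b). So $\sqrt\theta$ is the cost per member of learning the large classes. Placing one person among arbitrary classes, the task for which [3] proposed that bound, costs $\Theta(\theta)$.

## 5 Conclusion

In an arbitrary population, the large classes can be served as soon as each committee member ranks $\sqrt\theta+O(1)$ products, and not before. Shortening interviews from $\theta$ products to $w$ costs a factor $2^{\Theta(\theta/w)}$ in committee size. We have not optimized the constants or run experiments. It remains open whether lists of length $O(\theta)$ are possible at the exact threshold, and whether the term $\log^2\theta$ in Theorem 3 is needed.

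## 6 Appendix

*Proof (of Lemma 1).* Write $t=\sin^2\varphi$. The first two bounds follow from $|\sin k\varphi|\le\min(1,k|\sin\varphi|)$. For the third,
$$p_k(t)=\frac1{k^2}\sum_{a,b=1}^k\cos\big(2(a-b)\varphi\big)\ge1-\frac{2t}{k^2}\sum_{a,b=1}^k(a-b)^2=1-\frac{k^2-1}3\,t .$$
All roots of $p_k$ lie in $(0,1]$, so its coefficients alternate in sign. Their absolute sum is $p_k(-1)=(T_k(3)-1)/(2k^2)\le6^k$. ∎

*Proof (of Lemma 3).* Call a user *quiet* if all $y_j\le1/56$. Let $a_\ell(y)$ be the probability that a majority of $2\ell+1$ independent bits of mean $y$ equal 1. Then
$$a_\ell(y)\le y(4y)^\ell,\qquad1-a_\ell(y)=a_\ell(1-y).\tag{4}$$

*Step 1: testing a tuple.* Let $\eta=10^{-4}$ and $J\in A^b$. A *trial* of $j$ runs the test $y_j$ fourteen times and succeeds if any run returns 1. For each entry of $J$ in turn, repeat trials until its failures outnumber its successes. Return 1 if the process has not finished after $2b/\eta$ trials, and 0 otherwise. This defines an $O(b)$-test $Y_J$.

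For a quiet user, trials succeed with probability at most $1/4$. Each entry then takes at most two trials in expectation, so $Y_J\le\eta$ by Markov's inequality. If some entry has $y_j\ge1/2$, its trials fail with probability at most $2^{-14}$. By the gambler's ruin formula it finishes with probability at most $1/(2^{14}-1)$, so $Y_J\ge1-\eta$.

*Step 2: one scale.* Let $\tau\in(0,1]$ and $s\ge\tau^{-1/2}$. We build an $(O(s),2^{O(1+1/(\tau s))})$-statistic $D$, with values in $[0,1]$, such that $D\ge1-1/400$ for quiet users and $D\le1/400$ when $t\ge\tau$.

Let $K$ be the least positive integer with $3^K\ge2/(\tau s)$, and let $b=\lceil s/3^K\rceil$. Then $3^K\le\max(3,6/(\tau s))\le6s$, so $b3^K\le7s$. With $J$ uniform in $A^b$ and $G_0=1$, define
$$M_\ell=\mathbb E_J\prod_{i=0}^\ell a_i(Y_J),\quad Z_\ell=G_\ell M_\ell,\quad G_{\ell+1}=G_\ell(3-4Z_\ell)^2,\quad D=\prod_{\ell=0}^K(1-Z_\ell)^{24}.$$
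We have $0\le Z_{\ell+1}\le Z_\ell(3-4Z_\ell)^2=9Z_\ell\,p_3(Z_\ell)$. By Lemma 1 and induction, every $Z_\ell$ lies in $[0,1]$. So does $D$, and $G_\ell\le9^\ell$.

For a quiet user, (4) gives $Z_\ell\le\eta(36\eta)^\ell$. Hence $D\ge1-24\eta/(1-36\eta)\ge1-1/400$.

If $t\ge\tau$, then $J$ has an entry with $y_j\ge1/2$ with probability at least $\min(1,b\tau)/2\ge9^{-K}$. By (4), $M_K\ge0.99\cdot9^{-K}$. If $\sum_{\ell\le K}Z_\ell\le1/4$, then
$$G_K=9^K\prod_{\ell<K}(1-4Z_\ell/3)^2\ge\tfrac49\,9^K,$$
so $Z_K\ge0.44$, a contradiction. The sum therefore exceeds $1/4$, and $D\le e^{-6}<1/400$.

For the cost, $M_\ell$ is a test made of $(\ell+1)^2$ tuple tests. Suppose that $G_\ell$ uses $g_\ell$ tuple tests and has bound $B_\ell\ge1$. The rules of Section 2.2 give
$$g_{\ell+1}\le3g_\ell+2(\ell+1)^2,\qquad B_{\ell+1}\le49B_\ell^3,$$
with $g_0=0$ and $B_0=1$. Thus $g_\ell=O(3^\ell)$ and $B_\ell\le7^{3^\ell}$. So $D$ is an $(O(b3^K),2^{O(3^K)})$-statistic, as required.

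*Step 3: all scales.* Let $s\ge\sqrt H$. For $0\le j\le\log_9H$, let $D_j$ be given by Step 2 with threshold $9^j/H$ and parameter $s2^{-j}$. Set $Q=\prod_ja_j(D_j)$, which lies in $[0,1]$.

For a quiet user, (4) gives $Q\ge1-\sum_j100^{-j}/400\ge1/2$. Claim 2 is trivial if $Ht<1$. Otherwise take $j=\lfloor\log_9(Ht)\rfloor$, which gives
$$Q\le100^{-j}/400\le81^{-j-1}\le(Ht)^{-2}.$$

If $D_j$ has bound $B$, then $a_j(D_j)$ uses $2j+1$ copies of it and has bound $(1+2B)^{2j+1}$. So $Q$ shows $\sum_j(2j+1)\,O(s2^{-j})=O(s)$ products. The logarithm of its bound is
$$\sum_j(2j+1)\,O\big(1+(2/9)^jH/s\big)=O(\log^2H+H/s).$$
Take $s$ to be a small constant multiple of $v$. ∎

*Proof (of Lemma 5).* Let $\lambda=ht$, and let $x$ have $u\lambda$ ones. Then $S_t(x)=uU_t(x)$. Using $\ln(1+\eta)\ge\eta/(1+\eta)$ and $-\ln(1-z)\le z/(1-z)$,
$$\frac{U_{(1+\eta)t}(x)}{U_t(x)}\ge(1+\eta)^{u\lambda}\Big(1-\frac{\eta t}{1-t}\Big)^h\ge\exp\Big(\eta\lambda\Big(\frac u{1+\eta}-1-2\eta\Big)\Big).$$
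If $u\ge1+5\eta$, then
$$\frac u{1+\eta}-1-2\eta\ge u\Big(\frac1{1+\eta}-\frac{1+2\eta}{1+5\eta}\Big)\ge u\eta,$$
so the ratio is at least $\eta^2\lambda u\ge u/\eta$. In all cases, therefore,
$$S_t\le(1+5\eta)U_t+\eta U_{(1+\eta)t}\le(1+7\eta)V_t.\qquad∎$$
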